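# Minimum Cuts Determine the VC-Dimension of Balanced Tensor Networks, Even for Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Khavari and Rabusseau proved that a tensor network (TN) with $N$ parameters and vertex set $V$ has VC-dimension and pseudo-dimension at most $2N\log(12|V|)$ for classification, regression and completion. We replace this estimate by one that depends on the topology of the network. If $\mu_v$ is the minimum cut between the core $v$ and the dangling legs, and $M=\sum_v\mu_v$, then all three dimensions are at most $2\sum_v\mu_v\log(4M/\mu_v)$. We prove that this bound is tight up to a constant on every connected graph of bounded degree, with arbitrary cycles and redundant bonds, provided that each core has a leg and the bond dimensions are polynomial in the smallest leg dimension. The lower bounds shatter individual entries of the tensor, so they hold for completion. We obtain the exact order of the pseudo-dimension of tensor train, tensor ring, PEPS, Tucker and hierarchical Tucker completion over wide ranges of ranks. For completion, the logarithmic factor is absent at rank one and present at bond dimension two. Lastly, we construct a single network with $O(d^3/\log d)$ parameters whose entries realize every $d\times d\times d$ sign pattern.

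## 1 Introduction

Tensor networks describe a tensor with exponentially many entries through a small collection of cores. In machine learning they parameterize linear models in large feature spaces [1], and they serve as hypotheses when a tensor has to be predicted from a few observed entries. In both settings, the amount of data needed for distribution-free learning is governed by the VC-dimension or the pseudo-dimension.

Khavari and Rabusseau [2, Theorem 2] bounded these dimensions by $2N_G\log(12|V|)$ for any TN structure $G$ with $N_G$ parameters. Their lower bounds concern five particular formats, and none exceeds $N_G$. This leaves open how the capacity depends on the way the cores are connected, and whether the logarithm is needed. The second question is hardest for completion. A classifier can be tested against any linear functional of its weight tensor, whereas a completion model can only be tested on entries.

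We answer both questions for a broad class of networks, which we call balanced. On every connected balanced network of bounded degree, all three dimensions have order
$$\sum_{v\in V}\mu_v\log\frac{4\sum_u\mu_u}{\mu_v},$$
where $\mu_v$ is the capacity of the smallest cut around $v$. This quantity can be computed with $|V|$ maximum flows.

The main work lies in the lower bound, which has two steps. We first show that a core $v$ can store on the order of $\mu_v$ real numbers, each of which can be read from a single entry of the tensor. We then combine the stored numbers along a spanning tree, using one bit of each bond, so that the signs of the entries reveal logarithmically many bits of each number.

**Related work.** The closest work is [2]. Its upper bound, like earlier bounds for matrix and Tucker completion [3, 4], rests on Warren's theorem [5], and it is the bound used in recent analyses of TN models [6, 7]. Sign patterns and VC-dimension have been bounded through the dimension and degree of varieties [8, 9], and the dimension of TN varieties is studied in [10]. We know of no published lower bound for TN completion that is superlinear in $N_G$. For neural networks, superlinear lower bounds go back to Maass [11].

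Several of our tools are borrowed. The upper bound uses the multihomogeneous Bézout theorem [12], the counting of regions by critical points (see, e.g., [13]), and the uncrossing of cuts [14]. The relation between cuts and ranks is the subject of quantum max-flow/min-cut [15, 16], and our rank estimate uses the second-moment calculation of Hayden et al. [17]. The combinatorial design behind the logarithm is the extraction property of Gillibert, Lachmann and Müllner [18].

**Summary of contributions.** We give a *min-cut upper bound for arbitrary TN structures*, which is always smaller than the bound of [2] (Theorem 2), and we *remove the logarithm for rank-one completion* (Proposition 3). Our main result is that the min-cut bound is *tight for all three tasks on every connected balanced network of bounded degree* (Theorem 4). It follows from a lower bound that needs no balance assumption (Theorem 5). On rings, lattices and other well-connected graphs, we prove tightness for far larger bond dimensions (Theorem 6). We also show that $\log|V|$ cannot be replaced by any function of the order of the tensor (Theorem 7). Table 1 collects the consequences for common formats.

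## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are in base two, and $\operatorname{sign}(0)=+1$.

### 2.1 Tensors and Tensor Networks

A *TN structure* $G$ is a finite graph on a vertex set $V$, together with dangling *legs*. We call the ordinary edges *bonds*. Every bond and leg has a dimension. We assign to each vertex a real *core* with one index for each incident bond or leg, and sum over the bond indices. The result is a tensor indexed by the legs, and $\mathcal T(G)$ is the set of all tensors obtained in this way. The total number of core entries is $N_G$.

In our theorems, the graph has no loops, parallel bonds are merged, and edges of dimension one are deleted. Thus "connected" means connected through bonds of dimension at least two. Degrees and distances refer to bonds. We write $d_v$ for the product of the dimensions of the legs at $v$, with $d_v=1$ if there is none.

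### 2.2 Complexity Measures

A class of $\pm1$-valued functions shatters $n$ points if it realizes all $2^n$ labelings of them. Its VC-dimension $d_{\rm VC}$ is the largest such $n$. The pseudo-dimension $\operatorname{Pdim}(\mathcal H)$ of a real-valued class is the VC-dimension of the functions $(x,t)\mapsto\operatorname{sign}(h(x)-t)$, $h\in\mathcal H$.

For a nonnegative vector $m$ with sum $M$, we set
$$\Lambda(m)=\sum_{k:\,m_k>0} m_k\log\frac{4M}{m_k}.$$
Equivalently, $\Lambda(m)/M$ is two plus the entropy of $m/M$.

## 3 Tensor Network Learning Models and Their Cuts

We consider the three hypothesis classes of [2]:
$$\begin{aligned}
\mathcal H_G^{\rm regression}&=\{\mathcal X\mapsto\langle\mathcal W,\mathcal X\rangle\mid\mathcal W\in\mathcal T(G)\},\\
\mathcal H_G^{\rm classif}&=\{\mathcal X\mapsto\operatorname{sign}\langle\mathcal W,\mathcal X\rangle\mid\mathcal W\in\mathcal T(G)\},\\
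\mathcal H_G^{\rm completion}&=\{x\mapsto\mathcal W_x\mid\mathcal W\in\mathcal T(G)\},
\end{aligned}$$
where $x$ is a multi-index. The symbol $\mathcal C(G)$ stands for any one of $\operatorname{Pdim}(\mathcal H_G^{\rm regression})$, $d_{\rm VC}(\mathcal H_G^{\rm classif})$ and $\operatorname{Pdim}(\mathcal H_G^{\rm completion})$.

Let $\operatorname{sh}(G)$ be the largest number of entries on which the tensors of $\mathcal T(G)$ take every pattern of strict signs. An entry is an inner product with a basis tensor, so
$$\operatorname{sh}(G)\le\mathcal C(G)\le\operatorname{Pdim}(\mathcal H_G^{\rm regression}).\tag{1}$$
We will bound the left side from below and the right side from above.

The *capacity* $\kappa(S)$ of a set $S\subseteq V$ is the product of the dimensions of the legs of $S$ and of the bonds leaving $S$, with $\kappa(\emptyset)=1$. The *minimum cut* at $v$ is
$$\mu_v=\min_{S\ni v}\kappa(S),$$
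and we write $\mu=(\mu_v)_{v\in V}$. Taking $S=\{v\}$ shows that $\mu_v$ is at most the size of the core at $v$.

We also need a local version. For $S\subseteq I\subseteq V$, define $\kappa_I(S)$ in the same way, but count only the bonds from $S$ to $I\setminus S$. Let $b_I(S)$ be the number of these bonds. If $I$ is the ball of radius $R$ around $v$, we set
$$\mu_v^R=\min_{v\in S\subseteq I}\kappa_I(S).$$

**Definition 1.** Let $\lambda\ge1$ be an integer. A TN structure is *$\lambda$-balanced* if, for some $t\ge2$:

- every bond has dimension at most $t^\lambda$;
- every vertex is joined to a leg by a path of at most $\lambda$ bonds, and these bonds and the leg all have dimension at least $t$.

The basic example is a network in which every core has a leg of dimension at least $d\ge2$, and the bond dimensions are arbitrary integers between $2$ and $d^\lambda$.

## 4 Upper Bounds

### 4.1 A Min-Cut Bound on the VC-dimension and Pseudo-dimension

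**Theorem 2.** *For every TN structure $G$,*
$$\mathcal C(G)\le2\Lambda(\mu)\le2N_G\log(4|V|).$$

The proof, in Appendix A.1, uncrosses the minimum cuts into a partition of $V$ and contracts each part to a single core. It then counts sign patterns, using the fact that the model is linear in each contracted core.

### 4.2 Special case: disconnected networks

Completion admits a further bound when the network is disconnected.

**Proposition 3.** *If the connected components of $G$ represent tensors with $D_1,\dots,D_K$ entries, then $\operatorname{Pdim}(\mathcal H_G^{\rm completion})\le6\sum_kD_k$.*

For rank-one tensors of order $p$ and side $d$, this gives $6pd$. The lower bound $(d-1)p$ of [2] is therefore tight up to a constant for completion. Since $\Lambda(\mu)=pd\log(4p)$ in this case, connectedness cannot be dropped from the results below.

## 5 Lower Bounds

### 5.1 Tightness for Arbitrary Topologies

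The following theorem is our main result.

**Theorem 4.** *For all $\Delta,\lambda$ there is $c>0$ such that every connected $\lambda$-balanced TN structure of maximum degree at most $\Delta$ satisfies*
$$c\,\Lambda(\mu)\le\operatorname{sh}(G)\le\mathcal C(G)\le2\Lambda(\mu).$$

We deduce it from a bound that holds for arbitrary dimensions and arbitrary placement of the legs.

**Theorem 5.** *For all $\Delta\ge1$ and $R\ge0$ there is $c>0$ such that every connected TN structure of maximum degree at most $\Delta$ satisfies*
$$\operatorname{sh}(G)\ge c\,\Lambda\big((\mu_v^R)_{v\in V_R}\big),$$
*where $V_R$ is the set of vertices within distance $R$ of a vertex with a leg.*

Both theorems are proved in Appendix A.4. The constant in Theorem 4 depends on $\lambda$. This dependence disappears when the graph has no small bottlenecks.

**Theorem 6.** *For every $\Delta\ge2$ there are $c>0$ and $p_0$ with the following property. Let $G$ be connected, with $p\ge p_0$ vertices and maximum degree $\Delta$. Suppose that each vertex has one leg, of dimension $d\ge2$, and that each bond has dimension $r$, where*
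$$2\le r\le d^{\,p^{1/(40\Delta)}}.$$
*Call $v$ good if at least $\Delta$ bonds leave every set $S\ni v$ with $|S|\le p^{1/4}$. If at least half of the vertices are good, then*
$$c\,pdr^\Delta\log p\le\operatorname{sh}(G)\le\mathcal C(G)\le2pdr^\Delta\log(4p).$$

The proof is in Appendix A.5. Large paths and square grids satisfy the hypothesis: if $v$ is farther than $p^{1/4}$ from the boundary, each axis-parallel ray from $v$ must leave $S$. Every connected vertex-transitive graph satisfies it too, because its edge connectivity equals its degree [19].

In these examples the number of cores is the order of the tensor. The next result, proved in Appendix A.6, shows that the logarithm can already be necessary at order three.

**Theorem 7.** *For every $d\ge2$ there is a TN structure $G$ with three legs of dimension $d$ such that $N_G=O(d^3/\log d)$ and $\operatorname{sh}(G)=d^3$.*

This number of parameters is optimal up to a constant, since Theorem 2 gives $d^3\le2N_G\log(4N_G)$. In particular, no bound of the form $F(p)N_G$ holds for all networks of order $p=3$.

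### 5.2 Special cases

**Table 1.** Bounds for tensors of order $p$ and side $d\ge2$. The first row concerns completion, and the other rows hold for all three tasks. All implied constants are absolute.

| Format | Condition | Lower bound in [2] | This work |
|---|---|---|---|
| Rank one | | $(d-1)p$ | $\Theta(pd)$ |
| Tensor train, tensor ring | $p\ge p_0$, $2\le r\le d^{p^{1/80}}$ | $r^2d$; $p(r^2d-1)/3$ if $r=d$ and $p/3\in\mathbb N$ | $\Theta(pdr^2\log p)$ |
| Square PEPS | $p\ge p_0$, $2\le r\le d^{p^{1/160}}$ | none | $\Theta(pdr^4\log p)$ |
| Hierarchical Tucker | $p=2^k\ge4$, $2\le r\le d$ | none | $\Theta(p(dr+r^3)\log p)$ |
| Tucker | $p\ge2$, $2\le r\le d$ | $r^p$ | $\Theta(r^p+pdr\log p)$ |

The second and third rows follow from Theorem 6. The last two are derived in Appendix A.7.

**Tensor ring.** Here $\mu_v=\min(dr^2,d^p)$. For all $p\ge3$ and $2\le r\le d^\lambda$, Theorem 4 gives
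$$\mathcal C(G)=\Theta_\lambda\big(p\min(dr^2,d^p)\log p\big).$$
A lower bound $\tilde\Omega(pr^2d)$ was conjectured in [2] for $r\le d^k$ and some $k>1$. It holds for every fixed $k$, with an extra factor $\log p$, once $p\ge2k+1$. For smaller $p$ it fails, because the tensor has only $d^p$ entries.

**Equal core sizes, different capacities.** Let $r=d^\lambda$ with $\lambda\ge4$ fixed, and let $p\ge3\lambda+1$ be a multiple of four. Consider two cubic graphs on $p$ vertices, with a leg of dimension $d$ at each vertex and bonds of dimension $r$.

- The circular ladder is 3-edge-connected, so $\mu_v=dr^3$ and $\mathcal C(G)=\Theta_\lambda(pdr^3\log p)$.
- In a ring of diamonds (copies of $K_4$ minus an edge), the sets left by two bonds are the arcs of whole diamonds. Hence $\mu_v=d^4r^2$ and $\mathcal C(G)=\Theta_\lambda(pd^4r^2\log p)$.

The two networks have cores of identical shapes, but their capacities differ by a factor of order $d^{\lambda-3}$.

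**Feature maps.** The classifiers of [1] only receive inputs $\phi(x_1)\otimes\dots\otimes\phi(x_p)$. Our lower bounds apply to them whenever the values of $\phi$ span $\mathbb R^d$. Indeed, $d$ of these values form a basis, and $\mathcal T(G)$ is invariant under a change of basis on each leg.

## 6 Conclusion

For connected balanced networks of bounded degree, minimum cuts determine the VC-dimension and pseudo-dimension up to a constant. On these networks, restricting the inputs to single entries reduces the capacity by only a constant factor.

Our formula does not characterize all networks. The constant in Theorem 4 depends on $\Delta$ and $\lambda$, and Theorems 2 and 5 need not match when most cores are far from the legs. We also do not determine the pseudo-dimension of CP completion, whose structure is a hypergraph.

## A Proofs

### A.1 Upper Bounds

**Lemma 8.** *Let $m\in\mathbb R_{\ge0}^K$ have sum $M$.*

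1. *$\Lambda$ is homogeneous of degree one and nondecreasing in each coordinate, and $2M\le\Lambda(m)\le M\log(4K)$.*
2. *If the coordinates are split into $\chi$ classes, the restriction $m'$ of $m$ to some class satisfies $\Lambda(m')\ge\Lambda(m)/(\chi(1+\log\chi))$.*
3. *If $m$ is integral and $K_h=|\{k:m_k\ge h\}|$, then $\Lambda(m)\le3\sum_{h=1}^{\max m}K_h\log(2K_h)$.*

*Proof.* (1) Homogeneity is clear, the partial derivatives are $\log(4M/m_k)>0$, and the entropy of $m/M$ lies in $[0,\log K]$.

(2) Let the restrictions be $m^j$, with sums $M_j$. Then
$$\Lambda(m)=\sum_j\Lambda(m^j)+\sum_jM_j\log(M/M_j).$$
The last sum is at most $M\log\chi$, and $M\le\sum_j\Lambda(m^j)$.

(3) Sort $m$ in nonincreasing order. Since $\sum_k1/(2k^2)<1$, Gibbs' inequality gives
$$\Lambda(m)\le\sum_km_k\log(8k^2)=\sum_h\sum_{k\le K_h}\log(8k^2)\le3\sum_hK_h\log(2K_h).\qquad\square$$

We use the following case of the multihomogeneous Bézout theorem [12]. Suppose the variables of a square polynomial system are split into groups of sizes $k_0,\dots,k_K$, and every equation has degree at most one in each group. Then the system has at most $(\sum_jk_j)!/\prod_jk_j!$ isolated complex solutions.

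**Lemma 9.** *Split $M$ real variables into groups of sizes $m_1,\dots,m_K$. If $f_1,\dots,f_n$ are polynomials of degree at most one in each group, they take at most $2^{n/2+\Lambda(m)}$ patterns of strict signs.*

*Proof.* On the open set where no $f_i$ vanishes, put $\Psi(y)=\sum_i\ln|f_i(y)|-\|y\|^2/2$. By Sard's theorem, $\nabla\Psi$ has a regular value $a$. On the region of any realized sign pattern, $\Psi(y)-\langle a,y\rangle$ tends to $-\infty$ at the boundary and at infinity, so it attains a maximum. A maximizer $y$, together with $z_i=1/f_i(y)$, solves
$$z_if_i(y)=1\quad(i\in[n]),\qquad\sum_iz_i\nabla f_i(y)-y=a.$$
The Jacobian of this system has the invertible block $\operatorname{diag}(f_i(y))$. The corresponding Schur complement is the Hessian of $\Psi$, which is invertible by the choice of $a$. The solution is therefore isolated over $\mathbb C$.

Treat $z$ as one additional group of variables. The number of patterns is then at most
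$$\binom{n+M}{M}\frac{M!}{\prod_km_k!}\le4^M\Big(\frac43\Big)^n\prod_k\Big(\frac M{m_k}\Big)^{m_k}\le2^{n/2+\Lambda(m)}.$$
The first inequality holds because binomial and multinomial probabilities are at most one. $\square$

**Proof of Theorem 2.** Comparing the contributions of each bond and leg gives
$$\kappa(S\setminus T)\,\kappa(T\setminus S)\le\kappa(S)\,\kappa(T).\tag{2}$$
Consider families $(S_v)_{v\in V}$ of possibly empty sets that cover $V$ and satisfy $\kappa(S_v)\le\mu_v$. The minimizers defining $\mu$ form such a family. Choose one with $\sum_v|S_v|$ minimal.

Suppose that $S_u$ meets $S_v$ for some $u\ne v$. By (2), we can remove the intersection from one of the two sets without increasing its capacity. The family still covers $V$, contradicting minimality. The nonempty sets $S_v$ therefore partition $V$.

Contracting $S_v$ produces a tensor with at most $\mu_v$ entries, and $\langle\mathcal W,\mathcal X\rangle$ is multilinear in these tensors. Suppose $n$ inputs are pseudo-shattered. Only finitely many hypotheses are needed to witness this, so we can lower the thresholds slightly to make all signs strict. Lemma 9 and monotonicity give $2^n\le2^{n/2+\Lambda(\mu)}$. The theorem follows from (1) and Lemma 8(1). $\square$

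**Proof of Proposition 3.** Let $D=\sum_kD_k$, and enlarge the class to all products $\mathcal W_1\otimes\dots\otimes\mathcal W_K$. Given $n$ pseudo-shattered entries, we may assume that all signs are strict. After perturbing the witnesses, we may also assume that no factor has a zero entry.

Fix the signs of the $D$ entries of the factors, and let $y\in\mathbb R^D$ collect the logarithms of their absolute values. Each $\operatorname{sign}(\mathcal W_x-t)$ is now the sign of an affine function of $y$, possibly a constant one. Lemma 9 with one group gives $2^n\le2^D\,2^{n/2+2D}$, so $n\le6D$. $\square$

### A.2 Reading a Core Through the Legs

In this subsection, dimensions equal to one are allowed. Fix a core at every vertex, and let $v\in I\subseteq V$. We define a linear map $L_{v,I}$ as follows. It takes a new core at $v$, contracts it with the fixed cores of $I\setminus\{v\}$, and sums over the indices of all bonds leaving $I$. Its output is indexed by the legs of $I$.

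**Lemma 10.** *Every TN structure has cores with strictly positive entries such that, for all $v\in I\subseteq V$ and $0<\rho<1$,*
$$\operatorname{rank}L_{v,I}\ge\min_{\substack{v\in S\subseteq I\\S\text{ connected}}}\kappa_I(S)\,\rho^{|S|-1}(1-\rho)^{b_I(S)}.$$

*Proof.* The minors of $L_{v,I}$ are real polynomials in the cores. Finitely many nonzero polynomials are simultaneously nonzero somewhere in the positive orthant. It therefore suffices to attain the bound for one pair $(v,I)$ at a time, using complex cores. Summing out the bonds that leave $I$ is surjective on each core, so we may delete these bonds.

Give the cores of $I\setminus\{v\}$ independent standard complex Gaussian entries, and let $A=L_{v,I}^*L_{v,I}$. The entries of a core satisfy
$$\mathbb E[T_iT_j\bar T_k\bar T_l]=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}.$$
In a second moment, each random core thus chooses a direct or a crossed pairing. The free ends of the legs have the direct pairing. The vertex $v$ has the direct pairing in $(\operatorname{tr}A)^2$ and the crossed pairing in $\operatorname{tr}A^2$.

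An edge of dimension $q$ contributes $q^2$ if the pairings at its ends agree, and $q$ otherwise. Let $\Omega$ be the product of all dimensions. Summing over the set $S\subseteq I$ of crossed vertices gives
$$\mathbb E(\operatorname{tr}A)^2=\Omega^2\sum_{S\not\ni v}\frac1{\kappa_I(S)},\qquad\mathbb E\operatorname{tr}A^2=\Omega^2\sum_{S\ni v}\frac1{\kappa_I(S)}.$$
If $S_0$ is the component of $v$ in $S$, then $\kappa_I(S)=\kappa_I(S_0)\kappa_I(S\setminus S_0)$. Hence
$$\mathbb E\operatorname{tr}A^2\le\zeta\,\mathbb E(\operatorname{tr}A)^2,\qquad\text{where }\zeta=\sum_{S_0\ni v\text{ connected}}\frac1{\kappa_I(S_0)}.$$
Since $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\operatorname{tr}A^2$, the maximal rank is at least $1/\zeta$.

Finally, keep each bond inside $I$ independently with probability $\rho$. The component of $v$ equals a given connected set $S\ni v$ with probability at least $\rho^{|S|-1}(1-\rho)^{b_I(S)}$. These numbers therefore sum to at most one, so $1/\zeta$ is at least the stated minimum. $\square$

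### A.3 From Stored Numbers to Shattered Entries

**Definition 11.** A *memory* in a TN structure consists of:

- a nonempty set $U\subseteq V$, integer *sizes* $m_v\ge1$ for $v\in U$, and a *conflict graph* on $U$;
- a core $B^u$ for every $u\in V$;
- a core $D^v(\theta_v)$ for every $v\in U$ and $\theta_v\in\mathbb R^{m_v}$.

For $J\subseteq U$, let $\mathcal W^J$ be the tensor with cores $D^v(\theta_v)$ on $J$ and $B^u$ elsewhere. We require that for every conflict-free $A\subseteq U$ and all *addresses* $i_v\in[m_v]$, $v\in A$, there are an index $x$ and a number $Z>0$ such that, for all $\theta$ and $J$,
$$\mathcal W^J_x=\begin{cases}Z\prod_{v\in J}\theta_v(i_v)&\text{if }J\subseteq A,\\0&\text{otherwise.}\end{cases}\tag{3}$$

Let $G^-$ be the structure on the same graph as $G$ in which each bond dimension $r$ is replaced by $\lfloor r/2\rfloor$. We will repeatedly use that smaller dimensions embed into larger ones by padding the cores with zeros.

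**Proposition 12.** *For every $\Delta$ there is $K_*$ with the following property. Let $G$ be connected, of maximum degree at most $\Delta$. Suppose that $G^-$ has a memory in which each vertex conflicts with fewer than $\Gamma$ others, where $\Gamma\ge1$ is an integer. With $K_h=|\{v\in U:m_v\ge h\}|$, we have*
$$\operatorname{sh}(G)\ge\sum_{h=1}^{\max m}F(K_h),\qquad F(K)=\begin{cases}\frac1{1200}K\log K&\text{if }K\ge K_*\Gamma^{10},\\1&\text{otherwise.}\end{cases}$$

The proof needs three lemmas. The first adapts the construction of [18, Section 4] from unions of stripes to products of affine factors.

**Lemma 13.** *Let $g$ be sufficiently large and $\ell=\lfloor\frac12\log g\rfloor$. There are vectors $t^z\in\{0,\dots,g\}^{4g}$, indexed by $z\in[g]\times[\ell]$, such that the $g\ell$ polynomials $\prod_{k=1}^{4g}(\xi_k-t_k^z)$ take every pattern of strict signs on $\mathbb R^{4g}$.*

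*Proof.* Choose independent uniform words $w_{k,a}\in\{0,1\}^\ell$ for $k\in[2g]$ and $a\in[g]$. We claim that, with positive probability, every list of words $u_1,\dots,u_g$ admits distinct indices $k(1),\dots,k(g)$ with $w_{k(a),a}=u_a$.

If this fails, Hall's theorem gives $j\ge1$ values of $a$, a word $u_a$ for each of them, and a set of $j-1$ indices that contains all their matches. At least $g$ indices lie outside this set. The probability of failure is therefore at most
$$\sum_{j\ge1}(g\cdot2^\ell\cdot2g)^j(1-2^{-\ell})^{jg}\le\sum_{j\ge1}\big(2g^{5/2}e^{-\sqrt g}\big)^j<1.$$

Fix words with the claimed property, and set $t^{(a,j)}_{2k-1}=t^{(a,j)}_{2k}=a\,w_{k,a}(j)$. Given a sign pattern, let $u_a(j)=1$ exactly when the sign at $(a,j)$ is negative. For $k=k(a)$, put $(\xi_{2k-1},\xi_{2k})=(a-\frac12,a+\frac12)$. Set all other variables to $-1$.

No factor vanishes. At $z=(a,j)$, only the pair of factors indexed by $k(a)$ can have a negative product, and it does so exactly when $u_a(j)=1$. $\square$

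**Lemma 14.** *Let $a\ge1$ be an integer. A tree of maximum degree at most $\Delta$ with at least $a$ marked vertices can be partitioned into subtrees that each contain between $a$ and $(\Delta+1)a$ marked vertices.*

*Proof.* Root the tree. Repeatedly find a lowest vertex whose remaining subtree has at least $a$ marks, and remove this subtree. It has at most $\Delta(a-1)+1\le\Delta a$ marks. When fewer than $a$ marks remain, attach the remainder to the last subtree removed. $\square$

The cores may have very different sizes, so we need a single partition that works at all scales.

**Lemma 15.** *Let $v_1,\dots,v_n$ be distinct marked vertices of a tree of maximum degree at most $\Delta$. The tree has a partition into subtrees, called blocks, such that for every $K\in[n]$:*

1. *each block contains at most $2(\Delta+1)\sqrt K$ of $v_1,\dots,v_K$;*
2. *at most $2\sqrt K$ blocks contain fewer than $\sqrt K$ marked vertices.*

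*Proof.* Start with the whole tree, and run stages $i=0,1,\dots,\lceil\log_4n\rceil$. Let $U_i$ consist of the first $\min(n,4^i)$ marked vertices. At stage $i$, apply Lemma 14, with marks $U_i$ and $a=2^i$, to every current block that contains at least $2^i$ vertices of $U_i$.

Stage $i$ produces at most $2^i$ blocks, each with at least $2^i$ marked vertices. After it, every block contains at most $(\Delta+1)2^i$ vertices of $U_i$.

Given $K$, choose $i$ with $\sqrt K\le2^i<2\sqrt K$. The first claim holds after stage $i$, and later stages only refine the partition. A final block with fewer than $\sqrt K$ marked vertices was produced before stage $i$, and those stages produce fewer than $2^i$ blocks in total. $\square$

**Proof of Proposition 12.** List $U$ as $v_1,v_2,\dots$ in order of nonincreasing size. Apply Lemma 15 to a spanning tree of $G$.

*Step 1: a product of sums.* Let $\mathcal W(\theta)=\sum_J\mathcal W^J$, where $J$ ranges over the subsets of $U$ with at most one vertex in each block. We show that $\mathcal W(\theta)\in\mathcal T(G)$.

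Root each block, and attach an additional bit to each of its tree bonds. This is possible because $2\lfloor r/2\rfloor\le r$. At a vertex $u$, let $a$ be the sum of the bits on the bonds to its children. Use the core $B^u$ if the bit toward the parent equals $a$. Use $D^u(\theta_u)$ if this bit equals $a+1$ and $u\in U$. Use zero otherwise. At the root of a block, sum this rule over both values of the missing parent bit.

The permitted assignments of bits correspond bijectively to the sets $J$ above: a bit records whether a vertex of $J$ lies below it in its block. This proves the claim.

By (3), every conflict-free set $A$ with addresses $(i_v)$ now has an index $x$ for which
$$\mathcal W(\theta)_x=Z\prod_{\text{blocks }Q}\Big(1+\sum_{v\in A\cap Q}\theta_v(i_v)\Big),\qquad Z>0.\tag{4}$$

*Step 2: data and counters.* Within each block, go through the vertices of $U$ in the listed order. Declare them alternately *data vertices* and *counters*, starting with a data vertex. For every $K$, at least half of $v_1,\dots,v_K$ are data vertices. Fix $\theta_v(1)=-1$ at every counter.

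*Step 3: one address.* Fix $h$ and write $K=K_h$. We find at least $F(K)$ entries that depend only on the numbers $\theta_v(h)$ at data vertices, and that take all patterns of strict signs.

If $K<K_*\Gamma^{10}$, take $A=\{v_1\}$ with address $h$ in (4). Otherwise $\Gamma\le K^{1/10}$, and we put $g=\lfloor K^{1/20}\rfloor$. All the estimates below hold once $K_*$ is large enough in terms of $\Delta$.

Call a block *rich* if it contains at least $K^{1/4}$ vertices of $U$. By Lemma 15(2), the other blocks contain at most $2K^{3/4}$ vertices of $U$ in total. Hence at least $K/3$ of $v_1,\dots,v_K$ are data vertices in rich blocks.

A *team* is a conflict-free set of $4g$ of these vertices, lying in distinct blocks. By Lemma 15(1), choosing one member excludes at most $2(\Delta+1)\sqrt K+\Gamma$ candidates. Since
$$4g\big(2(\Delta+1)\sqrt K+\Gamma\big)<K/6,$$
we can greedily form a new team as long as $K/6$ candidates remain unused. This gives at least $K/(24g)$ disjoint teams.

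Consider a team $u_1,\dots,u_{4g}$. Each of its blocks contains at least $(K^{1/4}-1)/2>4g(g+1)\Gamma$ counters. We can therefore greedily choose $g$ counters in each of these blocks so that the team and all the chosen counters form a conflict-free set.

For each vector $t^z$ of Lemma 13, let $A$ consist of the team, at address $h$, and of $t_k^z$ chosen counters from the block of each $u_k$, at address $1$. The entry (4) is a positive multiple of
$$\prod_{k=1}^{4g}\big(1+\theta_{u_k}(h)-t_k^z\big).$$
Each team thus shatters $g\ell$ entries. Different teams use disjoint free variables, so together they shatter at least $K\ell/24\ge K\log K/1200$ entries.

*Step 4: all addresses.* Different values of $h$ also use disjoint free variables. The union of all these sets of entries is therefore shattered. The entries are distinct, because their signs can be prescribed independently. $\square$

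### A.4 Proofs of Theorems 5 and 4

**Proof of Theorem 5.** All constants in this proof depend only on $\Delta$ and $R$. Let $I_v$ be the ball of radius $R$ around $v$. Color $V_R$ with a bounded number of colors so that vertices of the same color are at distance at least $2R+2$. By Lemma 8(2), it suffices to prove
$$\operatorname{sh}(G)\ge c\,\Lambda\big((\mu_v^R)_{v\in Y}\big)$$
for each nonempty color class $Y$. The balls $I_v$, $v\in Y$, are disjoint, and no bond joins two of them.

We construct a memory in $G^-$. Inside these balls, let $B^u$ be the positive cores of Lemma 10. Outside them, let $B^u$ have all entries equal to one.

For $v\in Y$, choose $u(v)\in I_v$ to maximize the rank of $L_v:=L_{u(v),I_v}$, and call this rank $m_v+1$. A ball has at most $\beta=(\Delta+1)^R$ vertices, and $\lfloor r/2\rfloor\ge r/3$ for $r\ge2$. Lemma 10 with $\rho=1/2$ gives
$$m_v+1\ge\operatorname{rank}L_{v,I_v}\ge2^{-\beta}6^{-\Delta\beta}\mu_v^R.$$
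The ball also contains a vertex $u$ with a leg. Nonzero nonnegative cores at $u$ that are supported on different values of this leg have nonzero images with disjoint supports. Hence $m_v+1\ge2$, and so $m_v\ge\max(1,c_1\mu_v^R)$ for a constant $c_1>0$.

Choose output indices $y_0,\dots,y_{m_v}$ at which the rows of $L_v$ are linearly independent. For any $\theta\in\mathbb R^{m_v}$, there is then a core $D(\theta)$ at $u(v)$ with
$$L_v(D(\theta))_{y_0}=0,\qquad L_v(D(\theta))_{y_i}=\theta(i)\,L_v(B^{u(v)})_{y_i}\quad(i\in[m_v]).$$
All entries of $L_v(B^{u(v)})$ are positive. Because the cores outside the balls are constant, an entry of the whole network is a positive constant times a product of one entry from each $L_v$.

To read a set $A$, give the legs of $I_v$ the index $y_i$ if $u(v)\in A$ has address $i$, and the index $y_0$ if $u(v)\notin A$. This verifies (3), with $U=\{u(v):v\in Y\}$ and no conflicts.

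For $\Gamma=1$, the function in Proposition 12 satisfies $F(K)\ge c_2K\log(2K)$ for all $K\ge1$. Parts (3) and (1) of Lemma 8 now give
$$\operatorname{sh}(G)\ge\frac{c_2}3\Lambda(m)\ge\frac{c_1c_2}3\Lambda\big((\mu_v^R)_{v\in Y}\big).\qquad\square$$

**Proof of Theorem 4.** Take $R=\lambda\Delta(2\lambda+1)+\lambda$, so that $V_R=V$. By Theorems 2 and 5, it is enough to show that $\mu_v^R\ge\mu_v$ for every $v$.

Let $I$ be the ball of radius $R$ around $v$, and let $S$ attain $\mu_v^R$. Passing to the component of $v$, we may assume that $S$ is connected. If $S$ has no vertex at distance $R$ from $v$, then $\kappa_I(S)=\kappa(S)\ge\mu_v$.

Otherwise, $S$ has a vertex at distance $j(2\lambda+1)$ from $v$ for each $j\in[\lambda\Delta]$. Follow the paths of Definition 1 from these vertices to legs. These paths are vertex-disjoint, avoid $v$, and stay in $I$. Each one either leaves $S$ or ends at a leg of $S$, so it contributes a factor of at least $t$ to $\kappa_I(S)$. Thus
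$$\kappa_I(S)\ge d_v\,t^{\lambda\Delta}\ge\kappa(\{v\})\ge\mu_v.\qquad\square$$

### A.5 Proof of Theorem 6

The upper bound follows from Theorem 2. If $r<130$, the lower bound follows from Theorem 5 with $R=0$, since $\mu_v^0=d$. Assume from now on that $r\ge130$.

Reading a core now takes about $\Delta\log_dr$ legs, which is too many to reserve for each core. We let the cores share legs, and we use the index of the entry to switch regions of the network on and off.

*Cells and islands.* Put $s=8\Delta(1+\lceil\log_dr\rceil)$. Then $s=O_\Delta(p^{1/(40\Delta)})$, so $s\le p^{1/4}$ for large $p$. By Lemma 14, a spanning tree can be partitioned into subtrees, called *cells*, with between $s$ and $(\Delta+1)s$ vertices each. Choose one *switch* vertex in each cell.

There are at most $p/4$ switches. We can therefore greedily choose a set $U$ of good vertices that are not switches, at pairwise distance at least three, with
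$$|U|\ge\frac p{4(\Delta^2+1)}.$$

Call two cells adjacent if a bond joins them. For $v\in U$, the *island* $I_v$ is the union of the cells within distance $\Delta-1$ of the cell of $v$. Two vertices of $U$ conflict if their islands meet or are joined by a bond. In that case their cells are within distance $2\Delta-1$. A cell has at most $\Delta(\Delta+1)s$ neighbors, so each vertex has fewer than
$$\Gamma=\big(2\Delta(\Delta+1)s\big)^{2\Delta}$$
conflicts. Since $\Gamma^{10}=O_\Delta(\sqrt p)$, we have $|U|\ge K_*\Gamma^{10}$ for large $p$.

*Rank within an island.* Let $H$ be the structure on the same graph whose bonds have dimension $\lfloor r/4\rfloor$. Its legs have dimension $\lfloor d/2\rfloor$ at the switches and on $U$, and dimension $d$ elsewhere. Take positive cores $P^u$ for $H$ from Lemma 10. We claim that, for every $v\in U$,
$$\operatorname{rank}L_{v,I_v}\ge\frac d3\Big(\frac r{130}\Big)^\Delta.\tag{5}$$

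Let $S\subseteq I_v$ be connected and contain $v$, and write $b=b_{I_v}(S)$. Every cell that $S$ meets without containing it contributes a distinct bond to $b$. This has two consequences.

First, $b\ge\Delta$ or $|S|\ge s$. Indeed, if both fail, then $S$ contains no whole cell and meets at most $\Delta-1$ cells. As $S$ is connected, these cells are within distance $\Delta-2$ of the cell of $v$. All bonds leaving $S$ then end in $I_v$. Since $v$ is good, $b\ge\Delta$, a contradiction.

Second, let $f$ be the number of vertices of $S$ that are neither switches nor in $U$. Then $f\ge|S|/4-b$. This is clear for $|S|=1$, where $b\ge\Delta$. For $|S|\ge2$, each vertex of $S\cap U$ has its own neighbor in $S\setminus U$, so $|S\cap U|\le|S|/2$. Moreover, $S$ contains at most $|S|/s+b\le|S|/4+b$ switches.

Take $\rho=2^{-1/8}$, so that $1-\rho>1/13$. Using $\lfloor d/2\rfloor\ge d/3$ and $\lfloor r/4\rfloor\ge r/5$, we see that the quantity minimized in Lemma 10 is at least
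$$\frac d3\,d^f\,2^{-|S|/8}\Big(\frac r{65}\Big)^b.$$
If $b\ge\Delta$, we use $d^f\ge2^{|S|/4-b}$ and obtain at least $\frac d3(r/130)^b$. If $b<\Delta$, then $|S|\ge s$, and $d^f2^{-|S|/8}\ge d^{s/8-\Delta}\ge r^\Delta$. Both cases give (5).

*The memory.* Let $m$ be the right side of (5), rounded up. For each $v\in U$, choose output indices $y_1,\dots,y_m$ at which the rows of $L_{v,I_v}$ are linearly independent. For $\theta\in\mathbb R^m$, choose a core $E^v(\theta)$ of $H$ with
$$L_{v,I_v}(E^v(\theta))_{y_i}=\theta(i)\,L_{v,I_v}(P^v)_{y_i}\qquad(i\in[m]).$$

Compared with $H$, the structure $G^-$ has a spare bit on every bond. It also has one on the leg of every switch and of every vertex of $U$. Copy the spare leg bit of each switch along the tree bonds of its cell, by making the cores vanish unless the copies agree. We say that the cell is *on* when this bit is $1$. Define the cores of the memory as follows.

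- $B^u$ acts as $P^u$ when the cell of $u$ is on, and as the all-ones core of $H$ when it is off. For $u\in U$, it ignores the spare leg bit.
- $D^v(\theta)$ acts as $E^v(\theta)$ when the cell of $v$ is on and the spare leg bit of $v$ is $1$. It is zero otherwise.

To read a conflict-free set $A$, switch on exactly the cells in the islands of $A$. Set the spare leg bit to $1$ on $A$ and to $0$ on $U\setminus A$. For $v\in A$, give the legs of $I_v$ in $H$ the index $y_{i_v}$.

If $J\not\subseteq A$, the resulting entry of $\mathcal W^J$ vanishes. If $J\subseteq A$, it factors over the islands, because they are disjoint and non-adjacent and all other cores are constant. This gives (3), with $Z>0$ by positivity of the $P^u$.

Proposition 12 now yields
$$\operatorname{sh}(G)\ge\frac{m\,|U|\log|U|}{1200}\ge c\,pdr^\Delta\log p.\qquad\square$$

### A.6 Proof of Theorem 7

We may assume that $d=2^a$ with $a$ large. The general case follows by rounding $d$ up and restricting the legs. Let $g=2^{\lfloor a/2\rfloor}$, and take $\ell=\Theta(\log d)$ and the vectors $t^z$ from Lemma 13. Put $w=\lfloor\log(g\ell)\rfloor$ and $L=2^{3a-w}$, so that $gL\le2d^3/\ell$.

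Interpret the $3a$ bits of an index in $[d]^3$ as a pair $(i,z)$. Here $i\in[L]$, and $z$ ranges over a fixed subset of $[g]\times[\ell]$ of size $2^w$.

Consider the following function of binary variables $x_{k,j}$ and $y_{k,j}$:
$$\prod_{k=1}^{4g}\Big(\sum_{j=1}^L\theta_{k,j}x_{k,j}-\sum_{j=1}^gy_{k,j}\Big).$$
It is a tensor train with $4g(L+g)$ cores and bond dimensions at most two. Indeed, multiplying matrices $\left(\begin{smallmatrix}1&\alpha\\0&1\end{smallmatrix}\right)$ adds their upper right entries.

Feed its legs from a Boolean circuit that computes
$$x_{k,j}=\mathbf 1[j=i],\qquad y_{k,j}=\mathbf 1[j\le t_k^z].$$
The first family needs a binary decoder and copies of its outputs, which take $O(gL)$ gates. The second family consists of $4g^2$ functions of $w$ bits. In disjunctive normal form, they take $O(g^2w2^w)=O(d^{3/2}\log^2d)$ gates.

Represent each AND, NOT and two-way copy gate by the indicator tensor of its input-output relation, which is a core with at most eight entries. Three further cores, with $d^2$ entries each, convert the three leg indices into bits. The resulting structure has $O(d^3/\log d)$ parameters.

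For each input, exactly one assignment to the wires is consistent with all the gates. The entry at $(i,z)$ is therefore $\prod_k(\theta_{k,i}-t_k^z)$. Applying Lemma 13 separately for each $i$ shows that all $d^3$ entries are shattered. $\square$

### A.7 Hierarchical Tucker and Tucker

**Hierarchical Tucker.** The graph is the complete binary tree with $p\ge4$ leaves, with bonds of dimension $r\le d$ and a leg at each leaf. Since $N_G\le p(dr+r^3)$ and $|V|<2p$, Theorem 2 gives the upper bound.

A leaf has its own leg and a path to the leg of its sibling, so $\mu_v^3\ge dr$. A parent of two leaves has three edge-disjoint paths, each of at most three bonds, to distinct legs, so $\mu_v^3\ge r^3$. There are $p$ vertices of the first kind and $p/2$ of the second. Theorem 5 with $R=3$ gives $\operatorname{sh}(G)=\Omega(p(dr+r^3)\log p)$.

**Tucker.** There is one core of size $r^p$, and there are $p$ cores of size $dr$. Hence
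$$\Lambda(\mu)\le\Lambda(r^p,dr,\dots,dr)=\Lambda(r^p,pdr)+pdr\log p\le3(r^p+pdr)+pdr\log p,$$
which gives the upper bound.

For the lower bound, coordinate embeddings as factor matrices expose every entry of the central core, so $\operatorname{sh}(G)\ge r^p$, as in [2]. If $p\ge4$, let $p'$ be the largest power of two not exceeding $p$. After the other modes are fixed, the Tucker class contains every hierarchical Tucker tensor of order $p'$ and rank $r$. Thus $\operatorname{sh}(G)=\Omega(pdr\log p)$. If $p\in\{2,3\}$, the same estimate follows by placing an arbitrary $d\times r$ matrix in one slice. $\square$
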